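# Beyond the Spectral Bound for Over-parameterized Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-$r$ tensor of order $l$ can be decomposed efficiently if more than $r$ components are allowed. Known worst-case guarantees, for gradient descent and spectral methods alike, use $r^{\Theta(l)}$ components. We show that subexponential time removes this dependence on the order.

Suppose a unit-norm tensor has a decomposition whose weights have total absolute value $\kappa$. For every constant $\gamma>0$ and every fixed order, we find an $\epsilon$-approximation with $(\kappa/\epsilon)^{O(1/\gamma)}$ components, in time $\exp(O((\kappa/\epsilon)^\gamma))$ times a polynomial in the input size. The number of components depends on neither the order nor the dimension. At the other end of the tradeoff, both width and time are quasi-polynomial, uniformly over all orders. The guarantee allows signed weights, arbitrarily correlated components, adversarial noise, and mixtures of tensors of different orders.

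## 1 Introduction

Over-parameterization can make a hard non-convex problem tractable, and tensor decomposition is a basic setting in which to measure how much of it is needed. Given

$$T^*=\sum_{i=1}^r c_i^*\,[u_i^*]^{\otimes l},\qquad \|T^*\|_F=1,\quad \|u_i^*\|=1,$$

one looks for $m\ge r$ components that approximately solve

$$\min_{c_i\in\mathbb R,\ u_i\in\mathbb R^d}\ \Big\|\sum_{i=1}^m c_iu_i^{\otimes l}-T^*\Big\|_F^2. \tag{1}$$

The case $m=r$ is NP-hard (Hillar and Lim, 2013). Wang, Wu, Lee, Ma and Ge (2020) proved that lazy training needs $m=\Omega(d^{l-1})$, and that a gradient method with re-initialization succeeds with about $r^{2.5l}\log d$ components. Their benchmark was the spectral bound $m=O(r^{l-1})$.

Both upper bounds use only the fact that $T^*$ lies in an $r$-dimensional subspace. A general tensor in that subspace has $\Theta(r^l)$ parameters, whereas $T^*$ has $O(r^2)$. This suggests a question. *Can an algorithm much faster than exhaustive search use the short decomposition itself, so that the exponent of $m$ does not grow with $l$?*

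We answer yes for decompositions with polynomially bounded weights. Let $\kappa\ge\sum_i|c_i^*|$ and $Q=\kappa/\epsilon$. For each $k\le\log_2Q$, our algorithm uses $Q^{O(k)}$ components and time $(lQ)^{O(kQ^{5/k})}$, up to a polynomial in the input size.

The table compares guarantees for $\kappa=O(\sqrt r)$ and constant $l,\epsilon,\gamma$, with $l\ge\lceil3/\gamma\rceil$. Polynomial factors in $d$ are omitted from the running times.

| Method | Components | Time |
|---|---|---|
| Wang et al. (2020) | $O(r^{2.5l}\log d)$ | polynomial |
| Spectral | $O(r^{l-1})$ | polynomial |
| Greedy, using Bhattiprolu et al. (2017) | $O(r^{(1-\gamma)(l-2)+1})$ | $\exp(\tilde O(r^\gamma))$ |
| **This paper** | $O(r^{\lceil 3/\gamma\rceil})$ | $\exp(O(r^\gamma))$ |
| Greedy, using exhaustive search | $O(r)$ | $\exp(\tilde O(r))$ |

The result also covers mixtures of tensors of different orders, the extension proposed at the end of Wang et al. (2020).

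There are two limitations. For fixed $l$, the running time is subexponential and not polynomial. The bound also depends on $\kappa$, so it gives no improvement for tensors whose short decompositions all involve very large cancellations.

### 1.1 Related work

**Over-parameterized decomposition.** Song, Woodruff and Zhong (2019) obtain relative-error approximations of rank $O((r/\epsilon)^{l-1})$ in polynomial time. For $l=3$, Arvanitakis, Srinivas and Vijayaraghavan (2025) analyze alternating least squares with $O(r^2)$ components. Our improvement concerns large $l$. For bounded decompositions, Bhaskara, Charikar and Vijayaraghavan (2014) reach rank $r$ in time exponential in $r^2$. Our outer loop is the classical greedy algorithm (Jones, 1992; Barron, 1993).

**Best rank-one approximation.** For fixed $l$, additive error $\tau\|T\|_F$ is achievable in time exponential in $\mathrm{poly}(1/\tau)$ (de la Vega et al., 2005). Bhattiprolu et al. (2017) achieve ratio $O((d/q)^{l/2-1})$ in time $d^{O(q)}$. Bakshi et al. (2024) treat the analogous problem for product states. Like them, we expand around a current guess and optimize the low-degree part in a small subspace.

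**Algorithms that benefit from high order.** The closest earlier result is due to Diakonikolas and Kane (2020). They cover the near-zero set of a codimension-$r$ space of degree-$j$ forms with $\exp(\tilde O(j^2r^{1/j}))$ points. This locates the components of an accurately known tensor with positive weights. With signed weights or adversarial noise, a form that annihilates the tensor need not vanish on its components, so that argument does not apply. Sum-of-squares methods recover components under additional geometric assumptions (Ma, Shi and Steurer, 2016). A subexponential tradeoff for *random* components of orders 3 and 4 appears in arXiv:2612.07768.

**Rare random choices.** Repeating an algorithm until a Gaussian vector is unusually well aligned with an unknown direction is a known device (Khot and Naor, 2008; Alman, Patel and Servedio, 2026). Chen et al. (2024) chain unlikely steps to obtain quasi-polynomial tomography algorithms. The new point here is that a small alignment suffices for an arbitrary residual, until its low-degree part can be used directly.

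## 2 Notations

We write $\|\cdot\|$ for Euclidean and Frobenius norms, and assume $d\ge2$ and $l\ge1$. Tensors are symmetric and are viewed as multilinear forms. For $F$ of order $j$, let $F(u)=\langle F,u^{\otimes j}\rangle$, extended as a polynomial to complex $u$, and let $\mathrm{mat}(F)$ be its $d\times d^{j-1}$ flattening. A standard complex Gaussian vector has independent circular coordinates with $\mathbb E|g_i|^2=1$.

Constants in $O(\cdot)$ are absolute unless a subscript or the context says otherwise. Running time counts real operations, with exact Gaussian sampling and singular value decompositions.

## 3 Problem setup and challenges

Fix real numbers $a_0,\dots,a_l$ with $\sum_pa_p^2\le1$. Let $\mathcal H$ be the orthogonal sum of the spaces of symmetric tensors of orders $0,\dots,l$. For $R=(R_0,\dots,R_l)\in\mathcal H$, define

$$\phi(u)=(a_pu^{\otimes p})_{p=0}^l,\qquad R[u]=\langle R,\phi(u)\rangle=\sum_pa_pR_p(u).$$

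The model is $T=\sum_{i=1}^mc_i\phi(u_i)$ with $\|u_i\|\le1$. Objective (1) is the case $a_l=1$.

The input is an arbitrary $A\in\mathcal H$ with $\|A\|=1$. It may be given entrywise or as a list of rank-one terms, and $s$ denotes its size. We compete with

$$\mathrm{OPT}_\kappa(A)=\inf\Big\{\Big\|A-\sum_ic_i^*\phi(u_i^*)\Big\|\ :\ \|u_i^*\|=1,\ \sum_i|c_i^*|\le\kappa\Big\},$$

where the sums may have any finite length.

### 3.1 Challenge 0: knowing the subspace is not enough

By parameter counting, a method that exactly decomposes every tensor on an $r$-dimensional subspace needs $\Omega_l(r^{l-1})$ components. Similarly, a random component in that subspace may have correlation only about $r^{-l/2}$ with the normalized residual. New components must therefore be chosen using more information about the residual.

### 3.2 Challenge 1: high order contains low order

A form $x_0^{l-3}F(y)$ has order $l$, but maximizing it on the sphere amounts to maximizing the arbitrary cubic $F$. Finding the best component is thus NP-hard at every order $l\ge3$. We settle for a polynomially weaker component and compensate with extra width.

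### 3.3 Challenge 2: a good direction need not give a good value

Suppose $|R[v]|$ is large. A vector $y$ that is weakly correlated with $v$ can still have $R[y]=0$, because other parts of $R$ may cancel the signal. We therefore use such vectors only as steps in a walk toward $v$.

## 4 Algorithms and main results

The algorithm expands the residual around a unit vector $w$. With $P=I-ww^\top$, define the order-$j$ tensors

$$F_{p,j}=\binom pj^{1/2}R_p\big(w^{\otimes(p-j)},P^{\otimes j}\big),\qquad 0\le j\le p\le l .$$

For an angle $\psi$, let

$$b_{p,j}(\psi)=a_p\binom pj^{1/2}\cos^{p-j}\!\psi\,\sin^j\!\psi,\qquad G_j^\psi=\sum_{p\ge j}b_{p,j}(\psi)F_{p,j}.$$

Given $\tau\in(0,1/2]$ and an integer $1\le k\le\log_2(1/\tau)$, set

$$K=e\,(16/\tau)^{2/k},\qquad \theta=\frac1{4\sqrt K\ln K},\qquad H=\Big\lceil\frac4{\theta^2}\ln\frac{8l}{\tau^2}\Big\rceil,\qquad \delta_t=\sqrt2\,\Big(1-\frac{\theta^2}4\Big)^{t/2},$$

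$$D=\min\{l,\lceil12k\log_2(1/\tau)\rceil\},\qquad \alpha=\frac\tau{4k}\Big(\frac{\tau}{12k^2}\Big)^{k-1},\qquad \mu=\frac{\alpha}{2\cdot22^{k}\,11^{D}},\qquad \rho=\frac12e^{-5kKH}.$$

**Algorithm 1 (Decompose).** Set $\tau=\epsilon/\kappa$, $m=\lceil2\mu^{-2}\ln(1/\epsilon)\rceil$ and $T=0$. Repeat the following for $m$ epochs.

1. Replace $T$ by its scalar multiple closest to $A$. Set $R=A-T$, and stop if $R=0$.
2. Run Walk on $R/\|R\|$ independently $\lceil\rho^{-1}\ln(100m)\rceil$ times. Let $u$ be the output with the largest $|R[u]|$.
3. Add the component $R[u]\phi(u)$ to $T$.

Any steps that do not increase $\|A-T\|$, such as projected gradient steps on all the components, may be inserted between epochs. They are not needed for the guarantee.

**Algorithm 2 (Walk).** Draw $w_0$ uniformly from the unit sphere. For $t=0,\dots,H-1$, expand $R$ around $w_t$ and do the following.

1. Form the order-$k$ tensor $F=\sum_p\sum_{j\ge k}F_{p,j}(I^{\otimes k},\Xi_{p,j})$. Here each $\Xi_{p,j}$ is a fresh array of order $j-k$ with independent real $N(0,1)$ entries.
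2. Draw a standard complex Gaussian $g$ and a uniform $\omega\in\{\pm1,\pm\mathrm i\}$. Set $y=\mathrm{Re}(\omega\nabla F(g))/\|\nabla F(g)\|$, or $y=0$ if the gradient vanishes.
3. Let $w_{t+1}$ be the normalization of $w_t+\frac12\theta\delta_t\,y$.

Among $\mathrm{Round}(w_0),\dots,\mathrm{Round}(w_H)$, return the vector $u$ with the largest $|R[u]|$.

**Algorithm 3 (Round).** Expand $R$ around the given $w$. For each multiple $\psi\in[0,\pi]$ of $\tau/(4\sqrt l)$, list the vector $\cos\psi\cdot w$. For each such $\psi$ and each $1\le j\le\min(k-1,l)$, also do the following.

1. Find the left singular vectors of $\mathrm{mat}(G_j^\psi)$ with singular value above $\tau/(4k^2)$.
2. Let $x$ range over the normalized nonzero signed sums of $j$ of these vectors, with repetitions allowed.
3. List the vectors $\cos\psi\cdot w+\frac{i}{22D}\sin\psi\cdot x$ for $i=0,\dots,D$.

Return the listed $u$ with the largest $|R[u]|$. Since $x\perp w$, every listed vector has norm at most one.

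**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\|A\|=1$, $\kappa\ge1$, $0<\epsilon\le1/2$ and $Q=\kappa/\epsilon$, and let $1\le k\le\log_2Q$ be an integer. With probability at least $0.99$, Algorithm 1 returns $T$ with*

$$\|A-T\|\le\mathrm{OPT}_\kappa(A)+\epsilon .$$

*It uses $m\le Q^{Ck}$ components and time $\mathrm{poly}(s,d)\cdot(lQ)^{CkQ^{5/k}}$. If $k\le l$, then also $m=O_l(Q^{2k}\log(1/\epsilon))$.*

Taking $k=\min\{\lceil6/\gamma\rceil,\lfloor\log_2Q\rfloor\}$ or $k=\lfloor\log_2Q\rfloor$ gives the two ends of the tradeoff.

**Corollary 2.** *The error bound of Theorem 1 can be achieved with either of the following.*

1. *Width $Q^{O(1/\gamma)}$ and time $\mathrm{poly}(s,d)\,(2l)^{O_\gamma(Q^\gamma)}$, for any $\gamma\in(0,1]$.*
2. *Width $Q^{O(\log Q)}$ and time $\mathrm{poly}(s,d)\,(lQ)^{O(\log Q)}$. For entrywise input with $l\ge\log^2Q$, this time is polynomial in the input size.*

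**The parameter $\kappa$.** One may take $\kappa=\sqrt r$ whenever $l$ is even and all weights are positive, since then $1=\|T^*\|^2\ge\sum_i(c_i^*)^2$. With arbitrary signs one may take $\kappa=\sqrt r/\sigma$, where $\sigma>0$ is the least singular value of the matrix with columns $[u_i^*]^{\otimes l}$. Theorem 1 requires neither condition.

**Two-layer networks.** Let the activation $\varphi$ be a polynomial with orthonormal Hermite coefficients $a_p$. For unit $u,v$ and standard Gaussian $x$,

$$\mathbb E[\varphi(\langle u,x\rangle)\varphi(\langle v,x\rangle)]=\langle\phi(u),\phi(v)\rangle .$$

Hence $\|A-T\|^2$ is the population loss when $A$ holds the Hermite tensors of the target (see Ge, Lee and Ma, 2018). A component with $\|u\|<1$ represents $\mathbb E_{\xi\sim N(0,1)}\varphi(\langle u,x\rangle+\sqrt{1-\|u\|^2}\,\xi)$. By quadrature, this is a combination of at most $l+1$ neurons with biases.

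## 5 Summary of our techniques

Theorem 1 follows from a standard greedy argument and the lemma below. Full proofs are in Appendix A.

**Lemma 1.** *Suppose $\|R\|=1$ and $|R[v]|\ge\tau$ for some unit vector $v$. With probability at least $\rho$, Walk returns $u$ with $|R[u]|\ge\mu$.*

Fix such $R$ and $v$. For the current $w$, write $v=\cos\psi^*\,w+\sin\psi^*\,\bar v$, where $\psi^*\in[0,\pi]$ and $\bar v\perp w$ is a unit vector. Define the high-degree signal

$$h(w)=\sum_p\sum_{j\ge k}F_{p,j}(\bar v)^2 .$$

If $h(w)$ is large, the walk has a chance to move closer to $v$. If it is small, Round already succeeds at $w$. The algorithm tries both, so it need not know which case holds.

### 5.1 Large high-degree signal: moving toward $v$

**Lemma 2.** *If $h(w_t)>\tau^2/16$, then $\langle y,\bar v\rangle\ge\theta$ with probability at least $e^{-5kK}$.*

The Gaussian contraction produces a tensor of order exactly $k$ that retains a signal of size $\Omega(\tau)$. This is why the cost of a step does not depend on $l$.

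With probability $e^{-kK}$, we have $|\langle g,\bar v\rangle|^2\ge kK$. This amplifies the signal by about $K^{k/2}\ge1/\tau$. Other terms of $F$ may still dominate, but only if they also have substantial degree in $\bar v$. Such terms have a large derivative along $\bar v$ as well, so they too move the walk toward $v$.

### 5.2 Small high-degree signal: rounding

**Lemma 3.** *If $h(w)\le\tau^2/16$, then $\mathrm{Round}(w)$ returns $u$ with $|R[u]|\ge\mu$.*

In this case some $G_j^\psi$ with $j<k$ carries signal $\Omega(\tau/k)$. Its signal lies in a subspace of dimension $\mathrm{poly}(k/\tau)$, so elementary rounding loses only a factor $\tau^{O(k)}$. Scaling the rounded direction by several amounts prevents the other degrees from cancelling it.

## 6 Conclusion

For tensors with polynomially bounded decompositions, $r^{\Theta(l)}$ components are unnecessary once time $\exp(r^\gamma)$ is allowed, for any fixed $\gamma>0$. Three questions remain open:

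- Can polynomial time achieve $r^{o(l)}$ components for fixed large $l$?
- Can the dependence on $\kappa$ be removed?
- Can unmodified gradient descent with random restarts match our tradeoff?

## A Detailed proof of Theorem 1

Choose an orthonormal basis containing $w$, and group the entries of $R_p$ by the number of indices different from $w$. Together with the binomial theorem, this gives

$$\sum_{p,j}\|F_{p,j}\|^2=\|R\|^2,\qquad \sum_{p,j}b_{p,j}(\psi)^2\le1, \tag{2}$$

and, for every $x\perp w$,

$$R[\cos\psi\,w+\sin\psi\,x]=\sum_{p,j}b_{p,j}(\psi)F_{p,j}(x)=\sum_jG_j^\psi(x). \tag{3}$$

When $\|R\|=1$, Cauchy–Schwarz and (2) give

$$\sum_j\|G_j^\psi\|\le1. \tag{4}$$

### A.1 Moving toward $v$

We first analyze one gradient of an arbitrary tensor.

**Lemma 4.** *Let $F\ne0$ have order $k\ge1$, and let $\bar v$ be a unit vector with $|F(\bar v)|\ge\beta\|F\|$, where $0<\beta\le1$. Let $K\ge e\beta^{-2/k}$. For a standard complex Gaussian $g$, with probability at least $e^{-kK}9^{-k}/8$,*

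$$|\langle\nabla F(g),\bar v\rangle|^2>\frac{\|\nabla F(g)\|^2}{5K\ln^2K}.$$

*Proof.* Normalize $\|F\|=1$. Write $g=t\bar v+g'$, where $g'\perp\bar v$ is independent of $t$. Expanding around $\bar v$ as in (2) and (3) gives

$$F(g)=\sum_{i=0}^k\binom ki^{1/2}t^i\,F^{(i)}(g').$$

Here $F^{(i)}$ is a tensor of order $k-i$ on $\bar v^\perp$. The numbers $n_i=\|F^{(i)}\|^2$ sum to one, and $n_k\ge\beta^2$.

The variable $S=|t|^2$ is exponential with mean one, so $S\in[kK,2kK]$ with probability at least $e^{-kK}/2$. Condition on such a $t$, and define

$$X=|\partial_tF(g)|^2,\qquad Y=\|\nabla_{g'}F(g)\|^2,\qquad z_i=\frac{k!}{i!}S^in_i,\qquad Z=\sum_iz_i .$$

Then $X=|\langle\nabla F(g),\bar v\rangle|^2$ and $X+Y=\|\nabla F(g)\|^2$. By Fact B.1,

$$\mathbb EX=\frac1S\sum_ii^2z_i,\qquad \mathbb EY=\sum_i(k-i)z_i\le kZ. \tag{5}$$

Let $J$ be a random index with $\Pr[J=i]=z_i/Z$. Since $k!/i!\le k^{k-i}$ and $S\ge kK$, we have $z_iK^{k-i}\le z_kn_i/n_k$. By Jensen's inequality,

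$$K^{k-\mathbb EJ}\le\mathbb EK^{k-J}\le\frac{z_k}{Zn_k}\le\beta^{-2}\le(K/e)^k .$$

Hence $\mathbb EJ\ge k/\ln K$. With $\Lambda=2K\ln^2K$, equation (5) and $S\le2kK$ give

$$\mathbb EX\ge\frac ZS(\mathbb EJ)^2\ge\frac{kZ}{\Lambda}\ge\frac{\mathbb EY}{\Lambda}.$$

Let $\mathcal E$ be the event $Y<2\Lambda X$. Its complement contributes at most $\mathbb EY/(2\Lambda)\le\mathbb EX/2$ to $\mathbb EX$. Cauchy–Schwarz and Fact B.2 therefore give

$$\Pr[\mathcal E]\ge\frac{(\mathbb EX)^2}{4\,\mathbb EX^2}\ge\frac{9^{-k}}4 .$$

On $\mathcal E$, we have $X+Y<(1+2\Lambda)X\le5K\ln^2K\cdot X$. ∎

**Proof of Lemma 2.** By (2), the random contraction satisfies $\mathbb E\|F\|^2\le1$. So $\|F\|\le2$ with probability at least $3/4$. The value $F(\bar v)$ is a centered Gaussian with variance

$$\sum_p\sum_{j\ge k}\big\|F_{p,j}(\bar v^{\otimes k},I^{\otimes(j-k)})\big\|^2\ge h(w_t)>\frac{\tau^2}{16}.$$

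Thus $|F(\bar v)|\ge\tau/8$ with probability at least $0.6$. Both events hold with probability at least $1/3$, and then Lemma 4 applies with $\beta=\tau/16$.

For every complex number $z$, one of the four choices of $\omega$ satisfies $\mathrm{Re}(\omega z)\ge|z|/\sqrt2$. With that choice, on the event of Lemma 4,

$$\langle y,\bar v\rangle\ge\frac1{\sqrt{10K}\ln K}\ge\theta .$$

The total probability is at least $e^{-kK}9^{-k}/96$, which is at least $e^{-5kK}$ because $K\ge e$. ∎

### A.2 Rounding

We repeatedly use $2\le1/\tau$ and $k\le1/\tau$. These give $\tau/(4k)\ge\tau^4$ and $\tau/(12k^2)\ge\tau^7$. Since $D\le13k\log_2(1/\tau)$, it follows that

$$\alpha\ge\tau^{7k},\qquad \mu\ge\tau^{7k}\cdot\tau^{k}\cdot\tau^{5k}\cdot\tau^{52k}=\tau^{65k}. \tag{6}$$

**Proof of Lemma 3.**

*Step 1: a low degree carries the signal.* Choose a grid angle $\psi$ within $\tau/(4\sqrt l)$ of $\psi^*$, and let $v'=\cos\psi\,w+\sin\psi\,\bar v$. Fact B.3 gives $|R[v']|\ge3\tau/4$.

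Apply (3) with $x=\bar v$. By Cauchy–Schwarz, the terms with $j\ge k$ contribute at most $\sqrt{h(w)}\le\tau/4$. So for some $j\le\min(k-1,l)$, the tensor $G=G_j^\psi$ satisfies

$$|G(\bar v)|\ge\frac\tau{2k}.$$

If $j=0$, the listed vector $\cos\psi\cdot w$ has value $G$, and we are done. Assume from now on that $j\ge1$.

*Step 2: rounding this degree.* Let $\Pi$ project onto the span of the retained singular vectors. Since $\|G\|\le1$, there are $n\le(4k^2/\tau)^2$ of them.

Replace $\bar v$ by $\Pi\bar v$ in the $j$ arguments of $G$, one at a time. Each replacement changes the value by at most

$$\|\mathrm{mat}(G)^\top(I-\Pi)\bar v\|\le\frac{\tau}{4k^2}.$$

The restriction of $G$ to the range of $\Pi$ therefore has norm at least $\tau/(4k)$. Taking its largest entry gives retained singular vectors $x_1,\dots,x_j$ with

$$|G(x_1,\dots,x_j)|\ge\frac\tau{4k}\,n^{-j/2}\ge\frac{\tau}{4k}\Big(\frac\tau{4k^2}\Big)^j .$$

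For independent uniform signs $\sigma_i$, the polarization identity states that

$$j!\,G(x_1,\dots,x_j)=\mathbb E\Big[\sigma_1\cdots\sigma_j\,G\Big(\sum_i\sigma_ix_i\Big)\Big].$$

Each signed sum has norm at most $j$, and $j!/j^j\ge3^{-j}$. Hence one of the unit vectors $x$ considered by Round satisfies $|G(x)|\ge\alpha$.

*Step 3: avoiding cancellation.* Define

$$q(z)=R[\cos\psi\,w+z\sin\psi\,x]=\sum_{i=0}^lq_iz^i .$$

By (3) and (4), $\sum_i|q_i|\le1$ and $|q_j|\ge\alpha$. Let $M=\max_{0\le i\le D}|q(i/(22D))|$, and note that $j\le D$. Applying Fact B.4 to $\sum_{i\le D}q_i22^{-i}z^i$ gives

$$\alpha\,22^{-k}\le|q_j|\,22^{-j}\le11^D(M+\zeta),\qquad \zeta=\sum_{i>D}|q_i|22^{-i}.$$

If $D=l$, then $\zeta=0$. Otherwise $D\ge12k\log_2(1/\tau)$, and (6) gives

$$11^D\zeta\le\frac{2^{-D}}{22}\le\frac{\tau^{12k}}{22}\le\frac{\alpha\,22^{-k}}2 .$$

In both cases $M\ge\mu$, and the vector attaining $M$ is listed. ∎

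### A.3 Proof of Lemma 1

With probability $1/2$ we have $\langle w_0,v\rangle\ge0$, and thus $\|v-w_0\|\le\delta_0$.

Suppose $\Delta=\|v-w_t\|\le\delta_t$. If $h(w_t)\le\tau^2/16$, then Lemma 3 shows that Walk succeeds, whatever its later steps are. Otherwise, Lemma 2 gives $\langle y,\bar v\rangle\ge\theta$ with conditional probability at least $e^{-5kK}$. We show that this event implies $\|v-w_{t+1}\|\le\delta_{t+1}$.

Since $\Delta\le\sqrt2$, we have $\psi^*\le\pi/2$ and $\sin\psi^*=\Delta\cos(\psi^*/2)\ge\Delta/\sqrt2$. The vector $y$ is orthogonal to $w_t$ and has norm at most one, so $\langle y,v\rangle\ge\theta\Delta/\sqrt2$.

The point $w_t+\frac12\theta\delta_ty$ has norm at least one. Normalizing it is therefore a projection onto the unit ball, which cannot increase its distance to $v$. Consequently,

$$\|v-w_{t+1}\|^2\le\Delta^2-\frac{\theta^2\delta_t\Delta}{\sqrt2}+\frac{\theta^2\delta_t^2}4\le\Big(1-\frac{\theta^2}4\Big)\delta_t^2=\delta_{t+1}^2 .$$

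For the second inequality, the middle expression is convex in $\Delta$, so it suffices to check $\Delta=0$ and $\Delta=\delta_t$.

Thus, with probability at least $\rho$, either Lemma 3 applies at some step or

$$\|v-w_H\|\le\delta_H\le\frac\tau{2\sqrt l}.$$

In the latter case Fact B.3 gives $|R[w_H]|\ge\tau/2\ge\mu$, and Round lists $w_H$ at $\psi=0$. ∎

### A.4 Proof of Theorem 1

*Error.* Step 1 of an epoch does not increase the error, and it ensures $\langle R,T\rangle=0$. Since $\|\phi(u)\|\le1$, step 3 satisfies

$$\|R-R[u]\phi(u)\|^2\le\|R\|^2-R[u]^2. \tag{7}$$

So the error never increases.

Suppose $\|R\|>\mathrm{OPT}_\kappa(A)+\epsilon$ after step 1. Choose an admissible $T^*=\sum_ic_i^*\phi(u_i^*)$ with $\|A-T^*\|\le\|R\|-\epsilon$. Then

$$\|R\|^2=\langle R,A\rangle=\langle R,T^*\rangle+\langle R,A-T^*\rangle\le\kappa\max_i|R[u_i^*]|+\|R\|(\|R\|-\epsilon).$$

Hence $|R[u_i^*]|\ge\tau\|R\|$ for some $i$. By Lemma 1, step 2 finds $u$ with $|R[u]|\ge\mu\|R\|$, except with probability $1/(100m)$.

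With probability at least $0.99$, no such failure occurs in any epoch. On this event, either the error reaches $\mathrm{OPT}_\kappa(A)+\epsilon$ at some point, or (7) applies $m$ times and the final squared error is at most $(1-\mu^2)^m\le\epsilon^2$.

*Width.* By (6), $m\le Q^{O(k)}$. If $k\le l$, then $D\le l$ gives $\mu=\Omega_l(\tau^k)$. This proves the second bound on $m$.

*Time.* Since $K=O(Q^{2/k})$ and $\ln^2K=O(\sqrt K)$,

$$\ln(1/\rho)=O\big(kK^2\ln^2K\cdot\ln(lQ)\big)=O\big(kQ^{5/k}\ln(lQ)\big).$$

Round uses $O(Q\sqrt l)$ angles and at most $(2n)^k=Q^{O(k)}$ directions for each angle and degree. It remains to check that each tensor operation takes time $\mathrm{poly}(s,d,l,m)$. This is immediate for entrywise input.

For input given as rank-one terms, each $F_{p,j}$ and $G_j^\psi$ has the form $\sum_i\lambda_ix_i^{\otimes j}$ with polynomially many terms. Its left singular vectors are the eigenvectors of

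$$\sum_{i,i'}\lambda_i\lambda_{i'}\langle x_i,x_{i'}\rangle^{j-1}x_ix_{i'}^\top .$$

Its Gaussian contraction is $\sum_i\lambda_i\xi_ix_i^{\otimes k}$, where $\xi$ is a centered Gaussian vector with covariances $\langle x_i,x_{i'}\rangle^{j-k}$. Values, gradients and inner products are computed term by term. Multiplying these costs by the numbers of epochs, repetitions, steps and candidates gives the stated bound. ∎

## B Tools

**Fact B.1 (complex Gaussian moments).** *For a standard complex Gaussian $g$, homogeneous polynomials in $g$ of different degrees are orthogonal. If $G$ has order $j$, then $\mathbb E|G(g)|^2=j!\,\|G\|^2$ and $\mathbb E\|\nabla G(g)\|^2=j\cdot j!\,\|G\|^2$.*

These follow by expanding in monomials and using $\mathbb E[g_1^a\bar g_1^{\,b}]=a!\,\mathbf 1_{a=b}$.

**Fact B.2 (hypercontractivity; Janson, 1997, Chapter 5).** *A real polynomial $f$ of degree at most $k$ in independent real Gaussians satisfies $\mathbb E|f|^4\le9^k(\mathbb E|f|^2)^2$.*

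The same bound holds for complex-valued $f$, by the triangle inequality in $L^2$ applied to $(\mathrm{Re}f)^2+(\mathrm{Im}f)^2$.

**Fact B.3 (continuity).** *For unit vectors $u,v$, we have $\|\phi(u)-\phi(v)\|\le\sqrt l\,\|u-v\|$.*

Indeed, $\|u^{\otimes p}-v^{\otimes p}\|^2=2(1-\langle u,v\rangle^p)\le2p(1-\langle u,v\rangle)=p\|u-v\|^2$.

**Fact B.4 (interpolation).** *If $D\ge1$ and $f$ is a univariate polynomial of degree at most $D$, then every coefficient of $f$ has absolute value at most $11^D\max_{0\le i\le D}|f(i/D)|$.*

The absolute values of the coefficients of the $i$-th Lagrange basis polynomial sum to at most $2^DD^D/(i!\,(D-i)!)$. Summing over $i$ gives $4^DD^D/D!\le(4e)^D\le11^D$.
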